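# An Untrusted Server Turns Privacy Noise into Bias in High-Dimensional Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Diminishing noise has been proposed as a way to make differentially private (DP) federated optimization converge to the exact solution. Privacy rules this out for the iterates, but leaves room for exactness in the mean, which a trusted server achieves easily. We show that with an untrusted server even the mean can miss the solution by the order of the whole minimax error.

Consider $n\ge2$ clients with $m$ records each, a large dimension $d$, and a concentrated-DP budget $\rho\le1$ spent by composition. We construct a problem of condition number 3 on which every interactive protocol has worst-case squared bias $\Omega(\min\{1,d/(nm^2\rho)\})$, unless its mean squared error exceeds this rate by a factor $e^{d/5}$. For $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, small $\delta\le(nm)^{-2}$ and $5n\log(1/\delta)\le d\le\varepsilon nm$, the same holds with $\rho=\varepsilon^2/\log(1/\delta)$ and the factor $\delta^{-1/5}$. Both bias bounds are tight up to absolute constants. For larger $d$, we prove the second bound up to a factor $\log(1/\delta)$.

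## 1 Introduction

Federated training solves

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where $f_i$ is built from the records of client $i$. If the server is not trusted, everything a client sends must be private. The required noise leaves an error floor.

The manuscript *Diminishing Noise Maintains Differential Privacy and Enhances Convergence*, cited below as [DN], proposes to remove this floor. It runs `EF21` (Richtárik et al., 2021), whose messages shrink over time, and lets the noise shrink with them. It claims $(\varepsilon,\delta)$-DP together with convergence to the exact minimizer $x_*$ with probability $1-p$.

In this form the claim cannot hold. Take adjacent datasets with different minimizers and apply DP to a small ball around one of them. This gives $1-p\le e^\varepsilon p+\delta$, which fails for small $p$. In the algorithm of [DN], the server's gradient estimate contains the sum of all past noise, whereas the descent lemma charges only the current noise.

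A weaker kind of exactness does survive. Suppose the noise variances are deterministic and summable, and let $Z$ be the total noise at the server. If the stepsizes are bounded below and the iterates converge, their limit satisfies $\nabla f(x^\infty)=-Z$. For strongly convex quadratics this gives $\mathbb Ex^\infty=x_*$. The floor is then pure variance, and it can be averaged out across independent runs.

Can some method achieve this for all smooth strongly convex problems? Two facts suggest that it might:

- A trusted server can release $x_*$ plus centered Gaussian noise.
- When noise comes from sampling gradients, multilevel Monte Carlo reduces the bias to any level at a logarithmic cost in variance (Asi et al., 2021).

We show that the answer is negative. In high dimension, even a very large variance buys at most a constant-factor reduction in bias, in the ranges stated in Section 4.

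## 2 Related Work and Contribution

**Private distributed optimization**

Decaying noise appears in Huang et al. (2015) and, with compression and linear convergence, in Xie et al. (2023). Nozari et al. (2017) prove that exact private average consensus is impossible and replace it by convergence to an unbiased limit. We study that relaxation for optimization.

Lowy & Razaviyayn (2023) determine the optimal error without a trusted server, up to logarithms, for protocols analyzed by composition. Auddy et al. (2026) give a recent lower bound for multi-round federated estimation. These results concern total error and are compatible with zero bias.

**Bias of private estimators**

The closest work is the bias–accuracy–privacy trilemma of Kamath et al. (2023). It concerns a trusted curator, and the bias comes from unbounded data. Nikolov & Tang (2024) characterize optimal unbiased estimators of bounded means. Calmon et al. (2025) debias smooth functions of a noisy statistic by deconvolution. In our problems the data are bounded and $x_*$ has small sensitivity. The obstruction comes from splitting the data between clients.

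**Our Contribution**

To our knowledge, these are the first lower bounds on the bias of private federated optimization that match the minimax error.

1. **A tight bias bound under concentrated DP.** Theorem 1 uses the privacy accounting of [DN]. It holds for all $n\ge2$, $m\ge1$, $\rho\le1$ and large $d$, and allows a variance exponential in $d$.
2. **A bias bound under approximate DP.** Theorem 2 requires only that the transcript be $(\varepsilon,\delta)$-DP. For $\varepsilon\le1$, small $\delta$ and $d\ge5n\log(1/\delta)$, it allows a variance polynomial in $1/\delta$. It is tight for $d\le\varepsilon nm$, and tight up to a logarithm beyond that.
3. **Matching protocols.** The simplest diminishing-noise schedule attains the optimal bias in the tight ranges. Proposition 1 also shows that neither variance restriction can be dropped.

## 3 Preliminaries and Definitions

**Notation.** Norms are Euclidean and logarithms are natural. $\Phi^*$ is the convex conjugate of $\Phi$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

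**Definition 1** (Problem). *A public function $\Phi:\mathbb R^d\to\mathbb R$ is admissible if it is $L$-smooth and $L/3$-strongly convex. Client $i$ holds $D_i=(z_{i1},\dots,z_{im})$ with $\|z_{ij}\|\le G$, and*

$$f_i(x)=\Phi(x)-\frac1m\sum_{j=1}^m\langle z_{ij},x\rangle .$$

*Datasets $D=(D_1,\dots,D_n)$ are adjacent if they differ in one record.*

If $\bar z$ is the mean of all records, then $x_*=\nabla\Phi^*(\bar z)$, which is $3/L$-Lipschitz in $\bar z$. These problems satisfy the smoothness and Polyak–Łojasiewicz assumptions of [DN]. They are also the most favorable case for diminishing noise, since $\nabla f_i(x)-\nabla f_i(x')$ does not depend on the data.

**Definition 2** (Protocol). *The clients and the server append messages to a public transcript $\tau$ for an arbitrary finite number of rounds. A message depends on the transcript so far and on the sender's own data and randomness. The server has no data, and its last message is the output $\hat x$. The law of $\tau$ is $P_D$, and*

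$$\mathrm{Bias}=\sup_D\|\mathbb E\hat x-x_*\|,\qquad \mathrm{MSE}=\sup_D\mathbb E\|\hat x-x_*\|^2 .$$

Communication and computation are unrestricted. Compression, error feedback, iterate averaging and extrapolation are all covered.

**Definition 3** (Approximate DP). *A protocol is $(\varepsilon,\delta)$-DP if $P_D(A)\le e^\varepsilon P_{D'}(A)+\delta$ for all adjacent $D,D'$ and all events $A$.*

**Definition 4** (Concentrated DP by composition). *A mechanism is $\rho$-zCDP if its laws on adjacent inputs have Rényi divergence at most $j\rho$ for every order $j>1$. A protocol is $\rho$-zCDP by composition if each client message, given the preceding transcript, is $\rho_t$-zCDP. The budgets $\rho_t$ may depend on that transcript, and those of each client must always sum to at most $\rho$.*

We use two standard facts. The first follows by induction on the messages; see McGregor et al. (2010) for its use in DP. For the second, see Dwork & Roth (2014) and Bun & Steinke (2016).

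**Lemma 1** (Rectangle property). *For any finite family of datasets, there are a measure $\nu$ and functions $p_i\ge0$ such that $dP_D/d\nu=\prod_ip_i(\tau,D_i)$. Also, if two groups of clients have independent random inputs, these inputs remain independent given $\tau$.*

**Lemma 2** (Groups and conversion). *For changes of $k$ records, $(\varepsilon,\delta)$-DP gives $(k\varepsilon,ke^{k\varepsilon}\delta)$-DP, and $\rho$-zCDP gives $k^2\rho$-zCDP. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

All results are stated in terms of the error floor

$$R=\frac GL\min\Big\{1,\sqrt{\frac d{nm^2\rho}}\Big\},\tag{1}$$

where for $(\varepsilon,\delta)$-DP we set $\rho=\varepsilon^2/\log(1/\delta)$.

## 4 Main Part

### 4.1 Concentrated DP

Our reference method adds noise only once.

---

**Algorithm 1** One-shot noise

1. Client $i$ sends $\frac1m\sum_jz_{ij}+\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=2G^2/(m^2\rho)$.
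2. The server averages the messages to get $\tilde z$ and outputs $\nabla\Phi^*(\tilde z)$.

---

This is objective perturbation (Chaudhuri et al., 2011). Its output is also the limit of `DPd-EF21` from [DN] with the identity compressor and no noise after the first round. Its bias is $O(R)$ when $d\le nm^2\rho$. The next theorem shows that this order cannot be improved.

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $n\ge2$, $m\ge1$, $0<\rho\le1$ and $d\ge d_0$. There is an admissible $\Phi$ such that every protocol that is $\rho$-zCDP by composition satisfies*

$$\mathrm{MSE}\le e^{d/5}R^2\quad\Longrightarrow\quad \mathrm{Bias}\ge cR .$$

The constants do not depend on the number of rounds, and the proof uses finitely many datasets. The pigeonhole principle therefore gives a statement about methods that run forever.

**Corollary 1.** *In the setting of Theorem 1, suppose a method has total budget $\rho$ and all its sufficiently late iterates $x^t$ have $\mathrm{MSE}\le e^{d/5}R^2$. Then on some dataset $\limsup_t\|\mathbb Ex^t-x_*\|\ge cR$.*

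The proof starts from the fact that condition number 3 is enough to encode any Lipschitz map in the minimizer.

**Lemma 3** (Planting). *Let $L=1$, let $S\subset\mathbb R^a$ be nonempty, and let $g:S\to\mathbb R^{d-a}$ be 1-Lipschitz. There is an admissible $\Phi$ with $\nabla\Phi^*(z,0)=(2z,g(z))$ for every $z\in S$.*

We plant a Hadamard matrix at scale $R$. Half of the clients determine its row and the other half its column. Given the transcript, the likelihood of the pair is a product, and products are almost uncorrelated with a Hadamard matrix. The mean output can follow the matrix only if the output is sometimes exponentially large.

### 4.2 Approximate DP

Under approximate DP, a client can release exactly a value shared by many more than $\log(1/\delta)/\varepsilon$ of its records. This defeats the preceding instance when $d$ is large. Different instances restore the bound.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $n\ge2$, $m\ge1$, $0<\varepsilon\le1$, and*

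$$0<\delta\le\min\{\delta_0,(nm)^{-2}\},\qquad d\ge5n\log(1/\delta),\qquad 2\le V\le\delta^{-1/5}.$$

*There is an admissible $\Phi$ such that every $(\varepsilon,\delta)$-DP protocol with $\mathrm{MSE}\le VR^2$ satisfies*

$$\mathrm{Bias}\ge\begin{cases}cR,& d\le\varepsilon nm,\\[2pt] cR/\sqrt{\log V},& d>\varepsilon nm.\end{cases}$$

In particular, for constant $V$ the bias is of order $R$ in both cases.

For $d\le\varepsilon nm$, we plant many small Hadamard matrices, each controlled by too few records to be released. For larger $d$, there are not enough records to give each matrix its own. The two groups then hold noisy copies of Gaussian vectors $\alpha$ and $\beta$, and we plant oscillating functions $\cos(\theta\langle\alpha,A_j\beta\rangle)$. Gaussian isoperimetry shows that the posteriors of $\alpha$ and $\beta$ stay spread out with probability $1-O(\delta^{1/4})$. The sharp Hausdorff–Young inequality then shows that the oscillations average out.

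## 5 Tightness

**Proposition 1.** *Let $\Phi$ be admissible and $d\le nm^2\rho$. For approximate DP, let $\varepsilon\le1$ and $\delta\le1/e$.*

1. *Algorithm 1 is $\rho$-zCDP by composition, and $\mathrm{Bias}^2\le\mathrm{MSE}\le18R^2$. With budget $\rho/9$ it is $(\varepsilon,\delta)$-DP and has $\mathrm{MSE}=O(R^2)$.*
2. *A trusted server achieves $\rho$-zCDP with $\mathrm{Bias}=0$ and $\mathrm{MSE}\le18R^2/n$.*
3. *For each $\eta>0$, some protocol that is $\rho$-zCDP by composition has $\mathrm{Bias}\le\eta R$ and $\mathrm{MSE}\le C_\eta^dR^2$, where $C_\eta$ depends only on $\eta$.*
4. *Some $(\varepsilon,\delta)$-DP protocol has $\mathrm{Bias}=0$ and $\mathrm{MSE}=O(R^2/\delta)$.*

For $d>nm^2\rho$, the constant output $\nabla\Phi^*(0)$ has error at most $3R$. Parts 3 and 4 show that the variance restrictions have the right form: exponential in $d$ and polynomial in $1/\delta$.

**Takeaways.** In the tight ranges, the worst-case error floor of private federated optimization is already present in the mean of the output. No noise schedule or debiasing method lowers it by more than a constant factor within the stated variance.

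We do not know whether the factor $\sqrt{\log V}$ is necessary. Theorem 2 also leaves open the range $d<5n\log(1/\delta)$. The absolute constants are not optimized.

## A DP Statements

In all appendices $G=L=1$. The general case follows by using $(G^2/L)\Phi(Lx/G)$ and multiplying the records by $G$.

Put $n'=\lfloor n/2\rfloor\ge n/3$. Clients $1,\dots,n'$ form the *first group*, and the next $n'$ clients form the *second group*. Unspecified records and coordinates are zero. We write $y_*$ and $\hat y$ for the coordinates of $x_*$ and $\hat x$ in which the planted map takes its values.

**Lemma 4** (Moments). *Let a protocol be $\rho$-zCDP by composition, and let $P_0$ be its law on the zero dataset. Let each $D_i$ have at most $k$ nonzero records. Let $r_i(\tau)$ be the product of the conditional likelihood ratios of client $i$'s messages, for $D_i$ against zero. Then for integers $j_i\ge0$,*

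$$\mathbb E_0\prod_ir_i^{j_i}\le\exp\Big(k^2\rho\sum_ij_i(j_i-1)\Big).$$

*Proof.* By Lemma 2, the $j_i$-th power of the ratio of one message has conditional mean at most $\exp(k^2\rho_tj_i(j_i-1))$. Dividing each factor by this bound makes the running product a supermartingale. The budgets of each client sum to at most $\rho$. $\square$

For approximate DP we use blocks of about $\log(1/\delta)/\varepsilon$ equal records, following Steinke & Ullman (2015). Under the assumptions of Theorem 2, with $\delta_0\le e^{-8}$, define

$$\ell=\log(1/\delta),\quad k=\min\{m,\lfloor\ell/(4\varepsilon)\rfloor\},\quad E=n\ell/4,\quad \Delta=nk\delta^{3/4}.\tag{2}$$

Since $nm\le\delta^{-1/2}$, we have $\Delta\le(k/m)\delta^{1/4}$.

**Lemma 5** (Changing a group). *Let a protocol be $(\varepsilon,\delta)$-DP. Let $D,D'$ differ only on a set $I$ of at most $n/2$ clients, and in at most $k$ records at each. Then*

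$$P_D\Big(\prod_{i\in I}p_i(\tau,D_i)>e^E\prod_{i\in I}p_i(\tau,D_i')\Big)\le\Delta .$$

*In particular, $P_D(A)\le e^EP_{D'}(A)+\Delta$ for every event $A$.*

*Proof.* Let $A_i=\{p_i(\tau,D_i)>2e^{k\varepsilon}p_i(\tau,D_i')\}$, and let $D^{(i)}$ be $D$ with only $D_i$ replaced by $D_i'$. Lemmas 1 and 2 give

$$P_D(A_i)\le e^{k\varepsilon}P_{D^{(i)}}(A_i)+k\delta^{3/4}\le\tfrac12P_D(A_i)+k\delta^{3/4}.$$

Hence $P_D(\bigcup_{i\in I}A_i)\le\Delta$. Outside this union, the first product is at most $(2e^{k\varepsilon})^{n/2}\le e^E$ times the second. $\square$

## B Planting Lemma

The construction is the smooth convex interpolation of Taylor et al. (2017). The idea of encoding a Lipschitz map as a normal derivative is from Azagra et al. (2021).

*Proof of Lemma 3.* Put $p_z=(z,g(z))$ and

$$Q(p)=\sup_{z\in S}\Big\{\tfrac12\|z\|^2+\langle(z,0),p-p_z\rangle+\tfrac14\|p-p_z\|^2\Big\}.$$

This function is closed and $1/2$-strongly convex. Since $\|p_{z'}-p_z\|^2\le2\|z'-z\|^2$, every term at $p=p_{z'}$ is at most $\frac12\|z'\|^2$, with equality for $z=z'$. Thus $(z',0)\in\partial Q(p_{z'})$.

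It follows that $Q^*$ is convex and 2-smooth, with $\nabla Q^*(z',0)=p_{z'}$. The function $\Psi=Q^*+\frac12\|\cdot\|^2$ is 1-strongly convex and 3-smooth. Take $\Phi=\Psi^*$. $\square$

**The sign table.** By a volume argument, the unit ball of $\mathbb R^q$ contains $N=2^q$ points $v_1,\dots,v_N$ at pairwise distance at least $1/2$. Let $H$ be an $N\times N$ Hadamard matrix. For every $w>0$, the map

$$w(v_\alpha,v_\beta)\mapsto\tfrac w4H_{\alpha\beta}\tag{3}$$

is 1-Lipschitz. Since $H$ has operator norm $\sqrt N$, independent uniform indices $\alpha,\beta$ satisfy Lindsey's inequality

$$|\mathbb E_{\alpha,\beta}H_{\alpha\beta}a_\alpha a'_\beta|\le N^{-1/2}(\mathbb E_\alpha a_\alpha^2)^{1/2}(\mathbb E_\beta a_\beta'^2)^{1/2}.\tag{4}$$

## C Proof of Theorem 1

**Instance.** Let $q=\lfloor(d-1)/2\rfloor$, $c_0=10^{-4}$ and $\kappa=\min\{m,c_0\sqrt{d/(n\rho)}\}$. In this appendix, set $(k,\eta)=(\lfloor\kappa\rfloor,1)$ if $\kappa\ge1$, and $(k,\eta)=(1,\kappa)$ otherwise. Then

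$$w=\frac{n'\eta k}{nm}\in[c_0R/6,\ R/2].$$

Plant the map (3) using Lemma 3.

Given $(\alpha,\beta)$, activate each client of the two groups independently with probability $\eta$. An active client holds $k$ copies of $(v_\alpha,0,0)$ in the first group, or of $(0,v_\beta,0)$ in the second. Thus $\bar z=w(Xv_\alpha,Yv_\beta,0)$, where $X$ and $Y$ have the law of $\mathrm{Bin}(n',\eta)/(n'\eta)$.

If $\eta=1$, then $X=Y=1$. Otherwise $n'\eta\ge c_0\sqrt d/3$, so $\mathbb E|X-1|\le Cd^{-1/4}$. Since $y_*$ is 3-Lipschitz in $\bar z$, uniform $(\alpha,\beta)$ and large $d$ give

$$\mathbb E[H_{\alpha\beta}\hat y]\ge\frac w4-\frac w{16}-\mathrm{Bias}.\tag{5}$$

**Likelihoods.** Given $(\alpha,\beta)$, the transcript has density $a_\alpha a'_\beta$ with respect to $P_0$. Here $a_\alpha=\prod_{i\le n'}(1-\eta+\eta r_i)$, and $a'_\beta$ is the corresponding product for the second group. Expanding the fourth power and applying Lemma 4,

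$$\mathbb E_0a_\alpha^4\le\big(\mathbb E_{j\sim\mathrm{Bin}(4,\eta)}\,e^{k^2\rho j(j-1)}\big)^{n'}.$$

For $\eta=1$, the right side is $e^{12n'k^2\rho}$. For $k=1$, we use $\mathbb P(j\ge2)\le6\eta^2$ and $e^{12\rho}-1\le e^{12}\rho$ to bound it by $\exp(6e^{12}n'\eta^2\rho)$. In both cases it is at most $e^{d/10}$. The same holds for $a'_\beta$.

**Correlation.** Apply (4) for each transcript, and then Hölder's inequality with exponents $2,4,4$:

$$|\mathbb E[H_{\alpha\beta}\hat y]|\le2^{-q/2}e^{d/20}(\mathbb E_0\hat y^2)^{1/2}\le2e^{-0.12d}(\mathbb E_0\hat y^2)^{1/2}.$$

On the zero dataset, $|y_*|\le w/4+3\sqrt2\,w\le3R$. Therefore $(\mathbb E_0\hat y^2)^{1/2}\le(e^{d/10}+3)R$. The correlation is at most $8e^{-0.02d}R$, which is below $w/16$ for large $d$. Now (5) gives $\mathrm{Bias}\ge w/8\ge c_0R/48$. $\square$

## D Proof of Theorem 2: Separate Blocks

Use the parameters (2). Considering the two possible values of $k$, and using $d\ge n\ell$, we obtain

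$$R\asymp\min\Big\{1,\frac km\sqrt{\frac d{n\ell}}\Big\}.\tag{6}$$

**Instance.** Let

$$q=\lceil2n\ell\rceil,\qquad B=\min\{\lfloor d/(2q+1)\rfloor,\lfloor m/k\rfloor\}\ge1,\qquad w=\frac{n'k}{nm}.$$

By (6), $w^2B\ge c\min\{R^2,k/m\}$. Plant the direct sum of $B$ copies of (3), which is again 1-Lipschitz.

Choose independent uniform indices $\alpha_j,\beta_j$ for $j\le B$. For each $j$, every client of the first group holds $k$ copies of $(v_{\alpha_j},0)$ in the $j$-th block of coordinates. Every client of the second group holds $k$ copies of $(0,v_{\beta_j})$ there. Then $y_*=\frac w4h$, where $h_j=H_{\alpha_j\beta_j}$.

**One block.** Fix $j$, all indices outside block $j$, and a reference pair $(\alpha^0,\beta^0)$ for block $j$. Let $a_\alpha$ be the ratio of the first group's products in Lemma 1 at $\alpha_j=\alpha$ and at $\alpha_j=\alpha^0$. Replace it by zero where it exceeds $e^E$ or is undefined. Define $a'_\beta$ in the same way.

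By Lemma 5, under $P_{\alpha\beta}$ the two truncations remove an event of probability at most $2\Delta$. Cauchy–Schwarz gives

$$\big|\mathbb E_{P_{\alpha\beta}}\hat y_j-\mathbb E_{P_{\alpha^0\beta^0}}[\hat y_ja_\alpha a'_\beta]\big|\le\sqrt{2\Delta}\,(\mathbb E_{P_{\alpha\beta}}\hat y_j^2)^{1/2}.$$

Average against $H_{\alpha\beta}$ and apply (4). Then average over a uniform reference pair and over the other blocks. This yields

$$|\mathbb E[h_j\hat y_j]|\le\big(2^{-q/2}e^{2E}+\sqrt{2\Delta}\big)(\mathbb E\hat y_j^2)^{1/2}\le3\delta^{1/8}(\mathbb E\hat y_j^2)^{1/2}.$$

**All blocks.** Summing over $j$,

$$\frac{Bw}4-\sqrt B\,\mathrm{Bias}\le\mathbb E\langle h,\hat y\rangle\le3\delta^{1/8}\sqrt B\Big(\sqrt VR+\frac{w\sqrt B}4\Big).$$

Since $\sqrt V\le\delta^{-1/10}$, for small $\delta_0$ we get

$$\mathrm{Bias}\ge c\min\{R,\sqrt{k/m}\}-3\delta^{1/40}R.\tag{7}$$

If $d\le\varepsilon nm$, then (6) and $k\varepsilon\le\ell$ give $R^2\le Ck/m$. So (7) proves the first case of Theorem 2.

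## E Proof of Theorem 2: Shared Records

In this appendix, put

$$q=\lfloor d/3\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac1{50}\sqrt{\frac d{n\ell}},\frac mk\Big\}\Big\rfloor,\qquad \omega^2=C_1\log V.$$

We choose absolute constants in this order: $C_1$ large, $C_2$ large, and $\delta_0$ small.

By (6), $R\asymp k(J+1)/m$. If $J\le C_2\omega^2$, then $R^2\le R\le C(k/m)\log V$. In that case (7) already gives the theorem, because $\log V\le\ell$ and $\delta^{1/40}\sqrt\ell\to0$ as $\delta\to0$.

Assume from now on that $J>C_2\omega^2$. Then $w=n'kJ/(nm)\asymp R$ and $\theta=\omega/\sqrt q\le1$.

### E.1 Instance

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^q$. Draw $\alpha,\beta$ and $\xi_j,\xi_j'$ for $j\le J$ independently from $\gamma$. Let $\Pi$ be the projection onto the unit ball. For each $j$, every client holds $k$ copies of

$$\Big(\Pi\frac{\alpha+\xi_j}{2\sqrt q},0,0\Big)\ \text{ in the first group},\qquad\Big(0,\Pi\frac{\beta+\xi_j'}{2\sqrt q},0\Big)\ \text{ in the second}.$$

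**Lemma 6.** *There are orthogonal $q\times q$ matrices $A_1,\dots,A_q$ such that $\sum_j\langle u,A_jv\rangle^2\le100\|u\|^2\|v\|^2$ for all $u,v$.*

*Proof.* Take independent Haar matrices. For fixed unit vectors $u,v,y$, the sum $\sum_jy_j\langle u,A_jv\rangle$ is sub-Gaussian with variance proxy $1/q$. It exceeds 5 with probability at most $e^{-12.5q}$.

A $1/6$-net of the sphere has at most $13^q$ points, and $13^{3q}e^{-12.5q}<1$. So for some choice of matrices the sum is at most 5 on all triples from the net. Its supremum $M$ over unit vectors then satisfies $M\le5+M/2$. $\square$

Define

$$h(\alpha,\beta)=q^{-1/2}\big(\cos(\theta\langle\alpha,A_j\beta\rangle)\big)_{j\le q}.$$

Then $\|h\|\le1$ and $\mathbb E\|h\|^2=\frac12+\frac12(1+4\theta^2)^{-q/2}\ge\frac12$. On the set $\|\alpha\|,\|\beta\|\le2\sqrt q$, Lemma 6 shows that $h$ is $20\sqrt2\,\theta$-Lipschitz. Hence on this set the map

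$$\frac w{2\sqrt q}(\alpha,\beta)\mapsto\frac w{60\omega}h(\alpha,\beta)$$

is 1-Lipschitz. Plant it using Lemma 3.

We always have $\|\bar z\|\le\sqrt2\,w$, and therefore $\|y_*\|\le6w$. Gaussian norm concentration gives

$$\mathbb E\Big\|\bar z-\frac w{2\sqrt q}(\alpha,\beta,0)\Big\|\le\frac w{\sqrt J}+Cwe^{-cq}.$$

It also shows that $\|\alpha\|,\|\beta\|\le2\sqrt q$ except with probability $2e^{-q/2}$. Since $q\ge J$ and $y_*$ is 3-Lipschitz in $\bar z$, we get $\mathbb E\|y_*-\frac w{60\omega}h\|\le Cw/\sqrt J$. For large $C_2$ it follows that

$$\mathbb E\langle\hat y,h\rangle\ge\frac w{240\omega}-\mathrm{Bias}.\tag{8}$$

### E.2 The posterior stays spread out

Let $\lambda_\tau$ be the density with respect to $\gamma$ of the law of $\alpha$ given $\tau$. The next lemma is a max-information bound. Rogers et al. (2016) prove such bounds for independent records, whereas here the records are correlated through $\alpha$. The first step is a tracing argument in the style of Dwork et al. (2015).

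**Lemma 7.** *We have $\mathbb P(\lambda_\tau(\alpha)>e^{q/2})\le81\delta^{1/4}$. The same holds for $\beta$.*

*Proof.* Given all $\alpha+\xi_j$, the vector $\alpha$ is Gaussian with covariance $I/(J+1)$ and is independent of $\tau$. Its law given $\tau$ is a mixture of these Gaussians. So $\lambda_\tau$ is smooth and positive, and differentiating the mixture gives

$$s:=\nabla\log\lambda_\tau(\alpha)=\mathbb E\Big[\sum_{j\le J}\xi_j\ \Big|\ \tau,\alpha\Big].$$

*Step 1: the score is rarely large.* Let $u(\tau,\alpha)=s/\|s\|$, with $u=0$ when $s=0$, and let $t=\sqrt{2n\ell}$. Let $\tau'$ be a transcript obtained after replacing $\xi_j$ by a fresh copy. Then $\xi_j$ is independent of $(\tau',\alpha)$. This replacement changes at most $k$ records at each client of the first group. Applying Lemma 5 conditionally on all the Gaussian vectors,

$$\mathbb P(\langle u(\tau,\alpha),\xi_j\rangle>t)\le e^Ee^{-t^2/2}+\Delta\le2\Delta .$$

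Since $\mathbb E(\|\xi_j\|-2\sqrt q)_+\le e^{-q/2}\le\Delta$, we obtain $\mathbb E(\langle u,\xi_j\rangle-t)_+\le5\sqrt q\,\Delta$. Our choice of $J$ ensures $Jt\le\sqrt q/16$. Jensen's inequality therefore gives

$$\mathbb E\big(\|s\|-\sqrt q/16\big)_+\le\sum_j\mathbb E(\langle u,\xi_j\rangle-t)_+\le5J\sqrt q\,\Delta\le5\sqrt q\,\delta^{1/4}.\tag{9}$$

*Step 2: isoperimetry.* The Gaussian isoperimetric inequality (Borell, 1975) implies that a set of measure $p\le1/2$ has Gaussian perimeter at least $\frac p2\sqrt{\log(1/p)}$. Let $M\ge e^{q/4}$. Every set $\{\lambda_\tau>M'\}$ with $M'\ge M$ has measure at most $e^{-q/4}$. By the coarea formula,

$$\int_{\lambda_\tau>M}\|\nabla\lambda_\tau\|\,d\gamma\ge\frac{\sqrt q}4\int(\lambda_\tau-M)_+\,d\gamma\ge\frac{\sqrt q}8\int_{\lambda_\tau>2M}\lambda_\tau\,d\gamma .$$

Put $T(M)=\mathbb P(\lambda_\tau(\alpha)>M)$ and average over $\tau$. The left side becomes $\mathbb E[\|s\|\mathbf 1\{\lambda_\tau(\alpha)>M\}]$. By (9),

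$$T(2M)\le\tfrac12T(M)+40\delta^{1/4}.$$

Iterating $\lfloor q/4\rfloor$ times from $M=e^{q/4}$ gives $T(e^{q/2})\le2^{-\lfloor q/4\rfloor}+80\delta^{1/4}$. The first term is at most $\delta^{1/4}$ because $d\ge10\ell$ and $\ell\ge8$. $\square$

### E.3 The oscillations average out

The next estimate is related in spirit to the anti-concentration of inner products on large rectangles in Chakrabarti & Regev (2012). We need exponential decay of the characteristic function.

**Lemma 8.** *Let $F_1,F_2:\mathbb R^q\to[0,(e/2\pi)^{q/2}]$ have integrals at most 1, and let $0<\theta\le1$. Then*

$$\Big|\iint e^{\mathrm i\theta\langle\alpha,\beta\rangle}F_1(\alpha)F_2(\beta)\,d\alpha\,d\beta\Big|\le e^{-\theta^2q/150}.$$

*Proof.* Write $\hat F(\zeta)=\int e^{-\mathrm i\langle\zeta,x\rangle}F(x)\,dx$. Beckner (1975) proves that, for $1<p\le2$ and $1/p+1/p'=1$,

$$\|\hat F\|_{p'}\le(2\pi)^{q/p'}\big(p^{1/p}/p'^{1/p'}\big)^{q/2}\|F\|_p .$$

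We have $\|F_i\|_p\le(e/2\pi)^{q/(2p')}$ and $p^{p'/p}\le e$. By Hölder's inequality, the integral is at most

$$\theta^{-q/p'}\|\hat F_1\|_{p'}\|F_2\|_p\le\Big(\frac{e^3}{\theta^2p'}\Big)^{q/(2p')}.$$

Take $p'=e^5/\theta^2$ and use $e^5<150$. $\square$

Let $\Gamma$ be the event that both posterior densities in Lemma 7 are at most $e^{q/2}$. Then $\mathbb P(\Gamma^c)\le162\delta^{1/4}$.

Given $\tau$, the vectors $\alpha$ and $\beta$ are independent by Lemma 1. After the two truncations, their Lebesgue densities are at most $(e/2\pi)^{q/2}$. This remains true for $A_j\beta$, since $A_j$ is orthogonal. Applying Lemma 8 to each coordinate of $h$ gives

$$\|\mathbb E[h\mathbf 1_\Gamma\mid\tau]\|\le e^{-\omega^2/150}.$$

The output $\hat y$ is determined by $\tau$, and $(\mathbb E\|\hat y\|^2)^{1/2}\le\sqrt VR+6w\le C\sqrt VR$. Using Cauchy–Schwarz on $\Gamma^c$,

$$\mathbb E\langle\hat y,h\rangle\le C\sqrt VR\big(e^{-\omega^2/150}+13\delta^{1/8}\big)\le CR\big(V^{1/2-C_1/150}+\delta^{1/40}\big).$$

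Recall that $w\asymp R$, $V\ge2$ and $\omega^2=C_1\log V\le C_1\ell$. For large $C_1$ and small $\delta_0$, the right side is at most $w/(480\omega)$. Together with (8),

$$\mathrm{Bias}\ge\frac w{480\omega}\ge\frac{cR}{\sqrt{\log V}}.$$

This completes the proof of Theorem 2. $\square$

## F Proof of Proposition 1

**Part 1.** A client's mean has sensitivity $2/m$, so its message is $\rho$-zCDP. Since $\nabla\Phi^*$ is 3-Lipschitz, $\mathrm{MSE}\le9d\sigma^2/n=18R^2$. Lemma 2 gives the statement for approximate DP.

**Part 2.** The minimizer has sensitivity $6/(nm)$. Release it with centered Gaussian noise of variance $18/(n^2m^2\rho)$ per coordinate.

**Part 3.** We use deconvolution, as in Calmon et al. (2025). Choose an even probability density $K_0$ on $\mathbb R$ with variance at most $\eta^2/18$ and a smooth, compactly supported Fourier transform. A normalized and rescaled square of the Fourier transform of an even bump function will do.

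Define the Schwartz function $K$ by $\hat K(\zeta)=\hat K_0(\zeta)e^{\zeta^2/2}$. Then $\int K=1$, and the convolution of $K$ with the standard Gaussian is $K_0$. With $\tilde z$ from Algorithm 1, output

$$\hat x=\int\nabla\Phi^*\big(\tilde z+\sigma v/\sqrt n\big)\prod_{j=1}^dK(v_j)\,dv .$$

Its mean is the same integral with $\bar z$ and $K_0$ in place of $\tilde z$ and $K$. Hence $\mathrm{Bias}\le\eta R$. Moreover,

$$\|\hat x-\nabla\Phi^*(\tilde z)\|\le\frac{3\sigma}{\sqrt n}\int\|v\|\prod_j|K(v_j)|\,dv\le C_\eta^dR,$$

which gives the MSE bound after enlarging $C_\eta$.

**Part 4.** We use a rare disclosure, as in the name-and-shame correction of Kamath et al. (2023). Obtain $x'$ from Part 1 with parameters $(\varepsilon,\delta/2)$. With probability $\delta/2$, decided by a public coin, the clients disclose their data and the server outputs $x'+\frac2\delta(x_*-x')$. Otherwise it outputs $x'$.

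The transcript satisfies Definition 3, and the output is unbiased. Its mean squared error is $(2/\delta-1)\,\mathbb E\|x'-x_*\|^2=O(R^2/\delta)$. $\square$
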